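# The Limit Law of the Normalized Clustering Coefficient at Every Density and for Any Number of Communities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Yu and Jing proved that the normalized clustering coefficient is asymptotically normal under the balanced degree-corrected block model. They assumed a fixed number of communities, a bounded fourth moment of the degree parameters, and $N^{-1}\ll p\asymp q\ll N^{-2/3}$. We determine its asymptotic distribution for any number of communities, any $p\ge q\ge0$ and arbitrary degree parameters. We assume only that edge probabilities stay away from one and that the expected number of triangles diverges, and the latter condition is necessary. The distribution is that of a shifted normal variable plus two weighted chi-square variables. For a fixed number of communities and a fixed in-out ratio, the original normal approximation holds if and only if $Np^2(\mathbb E\theta^3)^2\to0$. We also give a studentized statistic that requires no knowledge of the model parameters.

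## 1 Introduction

Counts of small subgraphs are among the cheapest summaries of a large network. The best known example, the global clustering coefficient, mixes community strength with density and degree heterogeneity. To separate these effects, Li, Yu and Jing [14] introduced the normalized clustering coefficient $\hat\rho=\hat T\hat E^3/\hat V^3$, built from the empirical densities of triangles, edges and triplets.

Under the balanced degree-corrected block model (DCBM) [13], the population value $\rho$ depends only on the number of communities $K$ and the in-out ratio $p/q$. With $T$ the population triangle density, the main theorem of [14] is
$$\sqrt{\tbinom N3T}\;\frac{\hat\rho-\rho}{\rho}\rightsquigarrow N(0,1).\tag{1}$$
It assumes that $K$ is constant, $\mathbb E\theta^4=O(1)$ and $N^{-1}\ll p\asymp q\ll N^{-2/3}$.

These assumptions leave out denser networks, heavy-tailed degrees and networks with many small communities. The exponent $2/3$ arises from bounding the errors of $\hat T,\hat E,\hat V$ separately. Beyond that density, the leading errors cancel in $\hat\rho$, and the distribution is decided by smaller terms.

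The closest earlier work is that of Gao and Lafferty [7], on which (1) rests. They treat $\hat T-(\hat V/\hat E)^3$ under the same moment and density conditions, and allow $K$ to grow. Jin, Ke and Luo [11, 12] obtain null distributions of related tests under severe degree heterogeneity, and point out that uncentered counts have inflated variance in less sparse networks.

Limit theorems for subgraph counts themselves include [16, 10, 2]. For a fixed graphon, normality of a single count over the whole sparse range is proved in [4], by separating edge randomness from label randomness as we do here. Normal plus chi-square limits for a fixed dense graphon appear in [8, 1], and joint limits in [3]. Triangles in the sparse $\beta$-model are treated in [17]. These results do not cover the cancellation in $\hat\rho$ when $K$, $p/q$ and the degree parameters vary freely with $N$.

This paper proves three results.

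- Theorem 1 gives the asymptotic distribution of $\hat\rho$ from the appearance of triangles up to dense networks. There is no moment condition and no restriction on $K$ or on $p/q\ge1$.
- Theorem 2 finds the exact range of (1). In particular, $N^{-2/3}$ can be replaced by $N^{-1/2}$, and this is sharp.
- Theorem 3 gives confidence intervals and a two-sample test, both of which remain valid beyond that range.

Section 2 states the limit theorems, Section 3 applies them to inference, and Section 4 concludes. All proofs are in Appendix A.

## 2 The normalized clustering coefficient

Let $A$ be the adjacency matrix of a simple graph on $N$ nodes. The numbers of edges, triplets and triangles are
$$e=\sum_{i<j}A_{ij},\qquad v=\sum_i\sum_{j<k}A_{ij}A_{ik},\qquad t=\sum_{i<j<k}A_{ij}A_{ik}A_{jk}.$$
With $\hat E=e/\binom N2$, $\hat V=v/(3\binom N3)$ and $\hat T=t/\binom N3$, we have
$$\hat\rho=\frac{(N-2)^2}{N(N-1)}\cdot\frac{6te^3}{v^3}.$$
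We set $\hat\rho=0$ if $v=0$. Throughout, $\varepsilon\in(0,1)$ is fixed, and every model parameter may depend on $N$.

### 2.1 Under the Erdős–Rényi model

In the simplest model, the cancellation keeps the error of order $(Np)^{-3/2}$ at all densities.

**Proposition 1.** *If the link probability satisfies $Np\to\infty$ and $p\le1-\varepsilon$, then*
$$\sqrt{\frac{N^3p^3}{6(1-p)^3}}\;(\hat\rho-1)\rightsquigarrow N(0,1).$$

### 2.2 Under the DCBM

Let $K\ge2$, $p\ge q\ge0$ and $p>0$. The labels $z_i$ are independent and uniform on $\{1,\dots,K\}$. Given the labels, edges appear independently with probabilities
$$P_{ij}=\begin{cases}p\,\theta_i\theta_j,&z_i=z_j,\\ q\,\theta_i\theta_j,&z_i\ne z_j.\end{cases}$$
The $\theta_i\ge0$ are deterministic and not all zero. Random degree parameters are handled by conditioning. Put
$$s=\frac{p+(K-1)q}{K},\qquad \lambda=\frac{p-q}{Ks}\in[0,1],\qquad \rho=1+(K-1)\lambda^3.$$
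This $\rho$ is the population coefficient of [14]. With $S_k=\sum_i\theta_i^k$, define
$$n=\frac{S_1^2}{S_2},\quad w_i=\frac{S_1}{S_2}\theta_i,\quad M_k=\frac1n\sum_iw_i^k,\quad d=sS_2,\quad a=\frac dn,\quad \tau=\frac{d^3\rho}{6}.$$
Then $M_1=M_2=1$. Here $n$ is an effective number of nodes, $d$ is an effective degree, and $\tau$ is asymptotically the expected number of triangles.

The linearization of $\hat\rho$ involves
$$\Phi=t-a\rho\,v+a\rho d\,e,\qquad \mathcal V=\operatorname{Var}\Phi,\qquad b=\frac{3(2M_3-M_4)}{n}-\frac3N.$$
Let $\alpha=(\lambda+\lambda^2+(K-2)\lambda^3)/\rho$, and let $\kappa_1,\kappa_2$ be the (real) eigenvalues of
$$\frac3n\begin{pmatrix}\lambda-\lambda^2&-\lambda\\-\lambda&\alpha\end{pmatrix}\begin{pmatrix}1&M_3\\M_3&M_4\end{pmatrix}.$$
Take independent $Z\sim N(0,1)$ and $X_1,X_2\sim\chi^2_{K-1}$, and set
$$X=\sum_{l=1}^2\kappa_l\,(X_l-K+1),\qquad \sigma^2=\big(\mathcal V/\tau^2-\operatorname{Var}X\big)_+ .$$

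**Theorem 1.** *Assume $p\theta_{\max}^2\le1-\varepsilon$.*

*(a) If $\tau\to\infty$, then*
$$\sup_{u\in\mathbb R}\left|\mathbb P\Big(\frac{\hat\rho-\rho}{\rho}\le u\Big)-\mathbb P\big(b+\sigma Z+X\le u\big)\right|\to0 .$$
*If also $K\to\infty$, the approximating law may be replaced by $N(b,\mathcal V/\tau^2)$.*

*(b) If $\tau\to\infty$ and $p\theta_{\max}^2\to0$, then $\sigma^2$ may be replaced by $\sigma_0^2=\tau^{-1}+\omega^2$, where*
$$\omega^2=\frac{18(\gamma^2+\beta M_3^2)}{nd},\qquad \gamma=M_3-1,\qquad \beta=\frac{(K-1)\lambda^4(1-\lambda)(1+(K-1)\lambda)}{\rho^2}.$$

*(c) Always $\mathbb P(\hat\rho=0)\ge\exp(-\tau/\varepsilon)$. Hence $\tau\to\infty$ is necessary even for $\hat\rho/\rho\to1$ in probability.*

Since the parameter sequence is arbitrary, the approximation is uniform in $(K,p,q,\theta)$. Some separation of the edge probabilities from one is needed. If $\theta_i\equiv1$ and $p=q=1-N^{-2}$, the graph is complete with probability tending to $\exp(-1/2)$, so $\hat\rho$ has a large atom.

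Three examples with $\theta_i\equiv1$, for which $b=0$, show the range of behavior.

- If $K$ and $p/q\in(1,\infty)$ are fixed and $N^{-1}\ll p\ll1$, then $\hat\rho/\rho-1$ is asymptotically normal with variance $6/(\rho N^3s^3)+18\beta/(N^2s)$.
- If $K=2$, $q=0$ and $N^{-1/3}\ll p\ll1$, then $N(\hat\rho/\rho-1)\rightsquigarrow-3(\chi_1^2-1)$. Thus non-normal limits occur in sparse networks.
- If $K\asymp N$, $p\in(0,1)$ is fixed and $q=O(1/N)$, the average degree is bounded, yet $\tau\asymp N$ and $\hat\rho$ is asymptotically normal.

We now return to random degree parameters and determine when (1) is true.

**Theorem 2.** *Let the $\theta_i$ be i.i.d. and independent of the labels, with $\mathbb E\theta^2=1$. Put $T=s^3\rho$ and assume $N^3T\to\infty$.*

*(a) For any $K$ and any $p\ge q$, (1) holds under either of the following conditions:*

- *$Np^2\,\mathbb E\theta^4\to0$ (edge probabilities above one, if any, are truncated);*
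- *$p\theta^2\le1-\varepsilon$ almost surely and $Np^2(\mathbb E\theta^3)^2\to0$.*

*(b) Suppose that $K$ is bounded, $p/q$ stays in a compact subset of $(1,\infty)$, and $p\theta^2\le1-\varepsilon$ almost surely. Then (1) holds if and only if $Np^2(\mathbb E\theta^3)^2\to0$.*

Part (a) contains the theorem of [14] and extends it to $p\ll N^{-1/2}$. Since $\mathbb E\theta^3\ge1$, no degree distribution in part (b) permits a larger range. The same density $N^{-1/2}$ is the classical point at which the leading term in the variance of the Erdős–Rényi triangle count changes.

## 3 Applications

### 3.1 Confidence intervals

Let $t_{ij}=\sum_kA_{ik}A_{jk}$ and $v_{ij}=\sum_{k\ne i,j}(A_{ik}+A_{jk})$. Define
$$\tilde\rho=\frac{6te^3}{v^3}\Big(1-\frac{3v}{2e^2}\Big),\qquad \hat\sigma^2=\sum_{i<j}A_{ij}\Big(\frac{t_{ij}}t-\frac{3v_{ij}}v+\frac3e\Big)^2-\frac2t .$$
The statistic $\tilde\rho$ replaces $N$ in the finite-size factor of $\hat\rho$ by an estimate of $n$. The sum in $\hat\sigma^2$ is a linearized leave-one-edge-out jackknife. A jackknife overcounts higher-order variance components [6], and the term $-2/t$ corrects for this.

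**Theorem 3.** *For deterministic $\theta$, assume $\tau\to\infty$, $q>0$ and $p\theta_{\max}^2=o(q/s)$. Then $\hat\sigma^2/\sigma_0^2\to1$ in probability, and*
$$\frac{\log\tilde\rho-\log\rho}{\hat\sigma}\rightsquigarrow N(0,1).$$

The ratio $q/s$ is within a factor of two of the expected fraction of edges that join different communities. When this fraction is bounded below, the theorem needs only many triangles and vanishing edge probabilities. If $z^*_\delta$ is the upper $\delta/2$ normal quantile, the interval $\tilde\rho\exp(\pm z^*_\delta\hat\sigma)$ has asymptotic coverage $1-\delta$.

### 3.2 Networks clustering

Suppose that two independent networks satisfy Theorem 3, possibly with different sizes, densities and degree parameters. Reject $H_0:\rho_1=\rho_2$ when
$$|\log\tilde\rho_1-\log\tilde\rho_2|>z^*_\delta\sqrt{\hat\sigma_1^2+\hat\sigma_2^2}.$$
By Theorem 3 and independence, the size tends to $\delta$. The power tends to one when $|\log(\rho_1/\rho_2)|$ is of larger order than both values of $\sigma_0$. If the networks have the same $K$, then $H_0$ says that their in-out ratios agree. This is the hypothesis tested in [14], where the threshold uses the value of $K$ and the density must be below $N^{-2/3}$.

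## 4 Conclusion

In the balanced assortative DCBM with edge probabilities bounded away from one, Theorem 1 describes the fluctuations of $\hat\rho$ whenever $\hat\rho$ is consistent. Theorem 2 locates the boundary of the original normal approximation, and Theorem 3 supports inference beyond it. We have not obtained a rate for the distributional approximation, or a studentization in the regimes with a non-normal limit.

## Appendix A

### Proof of Theorem 1

We linearize $\hat\rho$ and split $\Phi$ into a label part and an edge part, using the orthogonal decomposition of [10]. In each part we replace the inputs by Gaussian variables, using Lindeberg's method for multilinear polynomials as in [15]. We use three standard results.

- **Rosenthal's inequality.** Independent centered $U_k$ satisfy $\mathbb E|\sum U_k|^3\lesssim(\sum\mathbb EU_k^2)^{3/2}+\sum\mathbb E|U_k|^3$.
- **Hypercontractivity** [9, Chapter 5]. A vector $U$ of polynomials of degree at most three in Gaussian variables satisfies $\mathbb E\|U\|^4\lesssim(\mathbb E\|U\|^2)^2$.
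- **Second order Poincaré inequality** [5, Theorem 2.2]. Let $g$ be a polynomial in a standard Gaussian vector. Its total variation distance to the normal law with the same mean and variance is at most $2\sqrt5\,(\mathbb E\|\nabla g\|^4)^{1/4}(\mathbb E\|\nabla^2g\|_{\rm op}^4)^{1/4}/\operatorname{Var}g$.

**Notation.** In the lemmas, $p\theta_{\max}^2\le1-\varepsilon$ and $\tau\to\infty$. Node indices in a sum are distinct unless stated otherwise. Put
$$L=1+(K-1)\lambda=p/s,\qquad \Lambda=1+(K-1)\lambda^2,\qquad w_*=\max_iw_i,\qquad \eta=w_*^2/n,$$
$$x=p\theta_{\max}^2=aLw_*^2,\qquad y=aLM_3^2,\qquad \ell=1-q/p=K\lambda/L,\qquad \zeta=\ell^2\sqrt y .$$
We have $1\le\rho\le\Lambda\le L\le K$. Hölder's inequality gives $\Lambda^2\le L\rho$ and $L^3\le K^2\rho$. Also $1\le M_3\le w_*$ and $M_3\le M_4\le w_*M_3$. Hence
$$a\rho\le y\le x,\qquad aLM_4\le\sqrt y,\qquad \frac1N\le\frac1n\le\eta\le\frac1{dL}\lesssim\tau^{-1/3},\qquad 1+d\lesssim\tau^{1/3}.\tag{2}$$

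Write $A_{ij}=\mathbf 1\{U_{ij}\le P_{ij}\}$ with independent uniform $U_{ij}$. For a node set $S$, let $\mathbb E_S$ denote conditional expectation given the $z_i$ and $U_{ij}$ with $i,j\in S$. Call a variable *invariant* if renaming the communities leaves it unchanged. An invariant variable $Y$ satisfies $\mathbb E_{\{i\}}Y=\mathbb EY$.

If each $Y_r$ is invariant and depends only on the node set $B_r$, then
$$\operatorname{Var}\sum_rY_r\le\sum_{|S|\ge2}\mathbb E\Big(\sum_{r:\,B_r\supseteq S}\mathbb E_SY_r\Big)^2.\tag{3}$$
Indeed, the operators $\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\mathbb E_{S'}$ are mutually orthogonal projections that sum to the identity. The projection indexed by $S$ factors through $\mathbb E_S$, and it annihilates $Y_r$ if $|S|=1$ or $S\not\subseteq B_r$.

Let $g_{ij}=K\mathbf 1\{z_i=z_j\}-1$ and $h_{ij}=1+\lambda g_{ij}\le L$, so that $P_{ij}=aw_iw_jh_{ij}$. From $\mathbb E_{ij}(g_{ik}g_{jk})=g_{ij}$ and $g_{ij}^2=K-1+(K-2)g_{ij}$ we get
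$$h'_{ij}:=\mathbb E_{ij}(h_{ik}h_{jk})=1+\lambda^2g_{ij}\le\Lambda,\qquad h_{ij}h'_{ij}=\rho(1+\alpha g_{ij}).\tag{4}$$
Define
$$f_{ijk}=P_{ik}P_{jk}-a\rho(P_{ik}+P_{jk}),\qquad f^+_{ijk}=P_{ik}P_{jk}+a\rho(P_{ik}+P_{jk}),$$
$$\Omega_{ijk}=P_{ij}P_{ik}P_{jk}+a\rho(P_{ij}P_{ik}+P_{ij}P_{jk}+P_{ik}P_{jk}).$$
Then $P_{ij}f^+_{ijk}\le\Omega_{ijk}\le2f^+_{ijk}\le6$. By (4),
$$\mathbb E_{ij}f^+_{ijk}=a^2w_k\big[w_iw_jw_kh'_{ij}+\rho(w_i+w_j)\big],$$
$$\mathbb E\Omega_{ijk}=a^3\rho\,w_iw_jw_k(w_iw_jw_k+w_i+w_j+w_k),\qquad \mathbb EP_{jk}^2P_{ij}P_{ik}\le a^4L\rho\,w_i^2w_j^3w_k^3 .$$
Summing these gives
$$m_{ij}:=\sum_k\mathbb E_{ij}f^+_{ijk}\le3d,\qquad \max_i\sum_{j,k}\mathbb E\Omega_{ijk}\lesssim\eta\tau,\qquad \sum_{i,j}\mathbb EP_{ij}m_{ij}\le\sum_{i,j,k}\mathbb E\Omega_{ijk}\lesssim\tau,\tag{5}$$
$$\sum_{i,j,k}\mathbb EP_{ij}(f^+_{ijk})^2\lesssim\sum_{i,j,k}\mathbb E(P_{jk}+a\rho)^2P_{ij}P_{ik}\lesssim y\tau.\tag{6}$$

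**The label part.** Let $\xi_{ic}=\mathbf 1\{z_i=c\}-1/K$, so that $\sum_c\xi_{ic}\xi_{jc}=g_{ij}/K$. For all $i,j$, including $i=j$, set
$$\psi_{ij}=\alpha w_iw_j-\lambda(w_i+w_j)+\lambda-\lambda^2,\qquad u_{ij}=Ka^2d\rho\,w_iw_j\psi_{ij}.$$
Let $\nu_i=aLw_i(1+w_i)\le2$ and $\mu=dL/K\le d$. Then $K^{-1}\sum_i\nu_i^2\le4\sqrt y\,\mu$ and $K\mu^3\le6\tau$.

**Lemma 1.** *We have $\mathbb E[\Phi\mid z]-\mathbb E\Phi=Q+Q^\circ+R$, where*
$$Q=\sum_{i<j}u_{ij}\sum_c\xi_{ic}\xi_{jc},\qquad R=\sum_{i<j<k}r_{ijk}\sum_c\xi_{ic}\xi_{jc}\xi_{kc},\qquad \mathbb E(Q^\circ)^2=o(\tau).$$
*The coefficients satisfy $|u_{ij}|\lesssim\ell d(\Lambda/L)\nu_i\nu_j$ and $|r_{ijk}|\lesssim\ell\nu_i\nu_j\nu_k$. Consequently*
$$\operatorname{Var}Q\lesssim yd\tau,\qquad \operatorname{Var}R\lesssim\zeta\tau,\qquad \max_i\frac1K\sum_ju_{ij}^2+\frac1K\sum_iu_{ii}^2\lesssim\frac{\zeta\tau}K .$$

*Proof.* By invariance there are no one-node components. By (4), the $\{i,j\}$ components of $h_{ij}h_{ik}h_{jk}$, $h_{ij}h_{ik}$ and $h_{ik}h_{jk}$ are $\rho\alpha g_{ij}$, $\lambda g_{ij}$ and $\lambda^2g_{ij}$. So the coefficient of $g_{ij}$ in $\mathbb E[\Phi\mid z]$ is
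$$a^3\rho\,w_iw_j\Big[(\alpha w_iw_j-\lambda^2)\sum_{k\ne i,j}w_k^2-\lambda(w_i+w_j)\sum_{k\ne i,j}w_k+\lambda n\Big].$$
Both sums equal $n(1+O(\eta))$. Replacing them by $n$ gives $Q$, and $Q^\circ$ is the error. We have
$$K\rho\alpha=K\lambda\Lambda+K\lambda^2(1-\lambda)\le2\ell L\Lambda,\qquad K\rho\lambda\le\ell L\Lambda.$$
This proves the bound on $u_{ij}$. The coefficients of $Q^\circ$ obey the same bound multiplied by $\eta$.

Next expand $h_{ij}=1-\lambda+K\lambda\mathbf 1\{z_i=z_j\}$. The three-node component of $\mathbf 1\{z_i=z_j=z_k\}$ is $\sum_c\xi_{ic}\xi_{jc}\xi_{kc}$, so
$$r_{ijk}=a^3(K\lambda)^2w_iw_jw_k\big[(3-3\lambda+K\lambda)w_iw_jw_k-\rho(w_i+w_j+w_k)\big].$$
This proves the bound on $r_{ijk}$. By orthogonality,
$$\operatorname{Var}Q=\Big(1-\frac1K\Big)\sum_{i<j}\frac{u_{ij}^2}K,\qquad \operatorname{Var}R=\Big(1-\frac1K\Big)\Big(1-\frac2K\Big)\sum_{i<j<k}\frac{r_{ijk}^2}{K^2}.\tag{7}$$
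Up to constants, the three quantities in the last display of the lemma are therefore at most $yd^4\Lambda^2/K$, $\zeta K\mu^3$ and $\zeta d^3\Lambda^2/(LK)$. Now use $\Lambda^2\le L\rho$ and $K\mu^3\le6\tau$. Finally, $\operatorname{Var}Q^\circ\lesssim\eta^2d\tau\le\eta\tau$. ∎

**The edge part.** Put $W_{ij}=A_{ij}-P_{ij}$, $\pi_{ij}=P_{ij}(1-P_{ij})$, and
$$\tilde f_{ijk}=f_{ijk}-\mathbb E_{ij}f_{ijk},\qquad C_{ij}=a\rho d+\sum_k\mathbb E_{ij}f_{ijk}.$$
Note that $|C_{ij}|\le4d$. Expanding $G=\Phi-\mathbb E[\Phi\mid z]$ gives
$$G=\sum_{i<j}\Big(C_{ij}+\sum_k\tilde f_{ijk}\Big)W_{ij}+\sum_i\sum_{j<k}(P_{jk}-a\rho)W_{ij}W_{ik}+\sum_{i<j<k}W_{ij}W_{ik}W_{jk}.\tag{8}$$
Thus $\operatorname{Var}(G\mid z)=Y_1+Y_2$, where
$$Y_1=\sum_{i<j}\pi_{ij}\Big(C_{ij}+\sum_k\tilde f_{ijk}\Big)^2,\qquad Y_2=\sum_{i<j<k}\Omega'_{ijk}.$$
Here $\Omega'_{ijk}\le4\Omega_{ijk}$ is $\pi_{ij}\pi_{ik}\pi_{jk}$ plus the three terms of the form $(P_{jk}-a\rho)^2\pi_{ij}\pi_{ik}$. Let $\mathcal V_1=\sum_{i<j}\mathbb E\pi_{ij}C_{ij}^2$, so that $\mathcal V_1\le\operatorname{Var}G\le\mathcal V$.

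**Lemma 2.**

*(a) $\sum_{i<j}\mathbb EP_{ij}C_{ij}^2=(1+o(1))\tau^2\omega^2+O(\sqrt y\,\tau)+o(\tau)$, and $\mathcal V_1$ lies between $1-x$ and $1$ times this sum. Also $\tau\omega^2\le3yd$.*

*(b) $\sum_{i,j,k}\mathbb EP_{ij}\tilde f_{ijk}^2\lesssim\ell^2y\tau\le\zeta\tau$. Moreover, $\operatorname{Var}G=\mathcal V_1+\tau(1+O(y)+o(1))$ and $\mathcal V\ge\mathbb EY_2\gtrsim\tau$.*

*(c) $\zeta\tau/K=o(\mathcal V)$.*

*Proof.* (a) We have $C_{ij}=a\rho d\,\phi_{ij}+O(\eta m_{ij})$, where
$$\phi_{ij}=(w_i-1)(w_j-1)+w_iw_j(h'_{ij}/\rho-1).$$
By (5), the error satisfies $\sum\mathbb EP_{ij}\eta^2m_{ij}^2\lesssim\eta^2d\tau=o(\tau)$.

Under the probability measure $h_{ij}\,d\mathbb P$, the variable $h'_{ij}/\rho$ has mean one. It takes two values that differ by $K\lambda^2/\rho$, with probabilities $L/K$ and $1-L/K$. Its variance is therefore $\beta$, and $1+\beta\le\Lambda/\rho$. Hence
$$\mathbb EP_{ij}(a\rho d\phi_{ij})^2=a^3\rho^2d^2\,w_iw_j\big[(w_i-1)^2(w_j-1)^2+\beta w_i^2w_j^2\big].$$
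Since $\sum_iw_i(w_i-1)^2=n\gamma$, half the sum of the right side over all $i,j$, including $i=j$, is $\tau^2\omega^2$. The diagonal contributes $O(a^3\rho^2d^2(1+\beta)nw_*^2M_4)=O(\sqrt y\,\tau)$. The claim about $\mathcal V_1$ follows from $P_{ij}\le x$. Finally, $\tau\omega^2=3ad\rho(\gamma^2+\beta M_3^2)\le3yd$.

(b) In $f_{ijk}$, replace $P_{ik}$ and $P_{jk}$ by the constants $q\theta_i\theta_k$ and $q\theta_j\theta_k$. This changes $f_{ijk}$ by at most $2\ell f^+_{ijk}$. So $\mathbb E_{ij}\tilde f_{ijk}^2\le4\ell^2\mathbb E_{ij}(f^+_{ijk})^2$, and (6) gives the first claim. It follows that $\mathbb EY_1=\mathcal V_1+O(y\tau)$. By (6), $\mathbb EY_2=\mathbb Et+O(y\tau)$. Also $\mathbb EY_2\ge\varepsilon^3\mathbb Et$ and $\mathbb Et=\tau(1+O(\eta))$.

(c) By (b), it suffices to consider a subsequence on which $K$ is fixed and $\zeta\gtrsim1$. There $\lambda\gtrsim1$, $aM_3^2\gtrsim1$, $\tau\asymp d^3$ and $d\to\infty$. We show that $\mathcal V\gtrsim d\tau$. We may assume that $\lambda$ converges, and that either $\gamma\ge1/2$ throughout or $\gamma<1/2$ throughout.

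If $\gamma\ge1/2$ or $\lim\lambda<1$, then $\gamma^2+\beta M_3^2\gtrsim M_3^2$. So $\tau\omega^2\gtrsim d$, and (a) applies.

Otherwise $\gamma<1/2$ and $\lambda\to1$. Then $a\gtrsim1$, $w_*\lesssim1$, $n\asymp d$, and $\psi_{ij}=(w_i-1)(w_j-1)-1+o(1)$ uniformly. The average of $\psi_{ij}$ with weights $w_i^2w_j^2/n^2$, including $i=j$, is $\gamma^2-1+o(1)\le-1/2$. By Jensen's inequality,
$$\sum_{i\ne j}w_i^2w_j^2\psi_{ij}^2\ge n^2/4-O(n).$$
Hence $\operatorname{Var}Q\gtrsim d^2n^2\asymp d\tau$. Since $\mathcal V\ge\operatorname{Var}(Q+Q^\circ)$, the claim follows. ∎

By orthogonality and Lemmas 1 and 2,
$$\mathcal V=\operatorname{Var}G+\operatorname{Var}Q+\operatorname{Var}R+o(\mathcal V).\tag{9}$$

**Lemma 3.** *Let $\delta_t=t/\tau-1$, $\delta_v=a\rho v/(3\tau)-1$ and $\delta_e=a\rho de/(3\tau)-1$. Each has second moment $O((1+d)/\tau)$, and*
$$\hat\rho/\rho-1=b+(\Phi-\mathbb E\Phi)/\tau+O_P(\tau^{-2/3}).$$

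*Proof.* Removing coincident indices from the sums gives
$$\mathbb E\delta_t=-\frac{3M_4}n+O(\eta^2),\qquad \mathbb E\delta_v=-\frac{2M_3+1}n+O(\eta^2),\qquad \mathbb E\delta_e=-\frac1n .$$
These are $O(\eta)$, and $\eta^2\le d/\tau$.

The coefficient bounds in Lemma 1 were proved term by term, so they hold separately for $t$, $a\rho v$ and $a\rho de$. In the analogue of (8) for each of these, the coefficient replacing $C_{ij}$ is at most $m_{ij}+a\rho d$. By (5) and $\mathbb Ee\le nd/2$, it contributes variance $O(d\tau)$. The other terms of (8) contribute $O(\tau)$ by (5) and (6). This proves the second moment bound, which is $O(\tau^{-2/3})$ by (2).

It remains to apply Taylor's formula to
$$\frac{\hat\rho}{\rho}=\Big(1-\frac3N+O(N^{-2})\Big)\frac{(1+\delta_t)(1+\delta_e)^3}{(1+\delta_v)^3},$$
noting that $\delta_t+3\delta_e-3\delta_v=\Phi/\tau-1$. ∎

The next lemma also covers a quantity needed for Theorem 3,
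$$J_0=\sum_{i<j}A_{ij}(t_{ij}-a\rho v_{ij}+a\rho d)^2 .$$

**Lemma 4.** *Let $I_i=\sum_{j<k}\Omega'_{ijk}$. Then $\operatorname{Var}Y_2$ and $\sum_i\mathbb EI_i^2$ are $o(\tau^2)$, while $\operatorname{Var}Y_1$ and $\operatorname{Var}J_0$ are $o(\mathcal V^2)$.*

*Proof.* We have $\Omega'_{ijk}\lesssim1$ and $\sum_k\mathbb E_{ij}\Omega'_{ijk}\lesssim d$. So (3) gives $\operatorname{Var}Y_2\lesssim(1+d)\tau$ and $\operatorname{Var}I_i\lesssim(1+d)\mathbb EI_i$. By (5), $\sum_i\mathbb EI_i^2\lesssim\tau(\eta\tau+1+d)=o(\tau^2)$.

Both $Y_1$ and $J_0$ have the form $\sum_{i<j}D_{ij}(C_{ij}+\sum_k\chi_{ijk})^2$. For $Y_1$, take $D=\pi$ and $\chi=\tilde f$. For $J_0$, take $D=A$ and
$$\chi_{ijk}=A_{ik}A_{jk}-a\rho(A_{ik}+A_{jk})-\mathbb E_{ij}f_{ijk}.$$
In both cases the $\chi_{ijk}$ are bounded. Under $\mathbb E_{ij}$ they are centered and independent over $k$, with $\mathbb E_{ij}\chi_{ijk}^2\lesssim\mathbb E_{ij}f^+_{ijk}$.

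Put $H_{ik}=\sum_j\mathbb E_{ik}[D_{ij}\chi_{ijk}^2]$. In both cases,
$$H_{ik}\lesssim\sum_j\mathbb E_{ik}\big[P_{ij}(P_{jk}+2a\rho+\mathbb E_{ij}f^+_{ijk})\big]\le2m_{ik}+\sum_j\mathbb E\Omega_{ijk}\lesssim d,$$
where the last summand was handled by invariance. By (5), $\max_i\sum_k\mathbb EH_{ik}\lesssim\eta\tau$ and $\sum_{i,k}\mathbb EH_{ik}\lesssim\tau$.

Now expand the square and apply (3) to each of the four resulting sums. The roles of $i$ and $j$ are symmetric, and $\sum\mathbb ED_{ij}C_{ij}^2\lesssim\mathcal V$.

*The sum of $D_{ij}C_{ij}^2$.* Its variance is $O(d^2\mathcal V)$.

*The sum of $D_{ij}C_{ij}\chi_{ijk}$.* The sets $\{i,j\}$ contribute zero, and the sets $\{i,j,k\}$ contribute $O(d^2\tau)$. By Cauchy–Schwarz and invariance, the sets $\{i,k\}$ contribute at most a constant times
$$\sum_{i,k}\Big(\sum_j\mathbb ED_{ij}C_{ij}^2\Big)\mathbb EH_{ik}\lesssim\eta\tau\mathcal V.$$

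*The sum of $D_{ij}\chi_{ijk}^2$.* The summands are bounded and $m_{ij},H_{ik}\lesssim d$. So its variance is $O((1+d)\tau)$.

*The sum of $D_{ij}\chi_{ijk}\chi_{ijl}$ with $k\ne l$.* Only sets containing both $k$ and $l$ contribute. The sets $\{i,j,k,l\}$ contribute $O(\sum\mathbb EP_{ij}m_{ij}^2)=O(d\tau)$. By Cauchy–Schwarz and invariance, the sets $\{i,k,l\}$ contribute at most a constant times
$$\sum_{i,k,l}\mathbb E[H_{ik}H_{il}]=\sum_{i,k,l}\mathbb EH_{ik}\,\mathbb EH_{il}\lesssim\eta\tau^2.$$
For the set $\{k,l\}$, the variable $\sum_{i<j}\mathbb E_{kl}[D_{ij}\chi_{ijk}\chi_{ijl}]$ is a centered invariant function of $(z_k,z_l)$. It therefore equals $c_{kl}g_{kl}$ for a constant $c_{kl}$. Given $z$, the three factors are independent, $\mathbb E[D_{ij}\mid z]\le P_{ij}$, and $\mathbb E[\chi_{ijk}\mid z]=\tilde f_{ijk}$. Evaluating at $z_k=z_l$ and applying Cauchy–Schwarz gives
$$(K-1)^2c_{kl}^2\le\Big(\sum_{i,j}\mathbb EP_{ij}\tilde f_{ijk}^2\Big)\Big(\sum_{i,j}\mathbb EP_{ij}\tilde f_{ijl}^2\Big).$$
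Since $\mathbb Eg_{kl}^2=K-1$, these sets contribute $O(\zeta^2\tau^2/K)$.

Every contribution is $o(\mathcal V^2)$, by (2) and Lemma 2(b),(c). ∎

Fix $\vartheta\in\mathbb R$ and write $\mathcal E(U)=\exp(\mathrm i\vartheta U/\sqrt{\mathcal V})$.

**Lemma 5.** *$\mathbb E[\mathcal E(G)\mid z]-\exp(-\vartheta^2\operatorname{Var}G/(2\mathcal V))\to0$ in $L^1$.*

*Proof.* Given $z$, replace the $W_{ij}$ in (8) one at a time by $\sqrt{\pi_{ij}}Z_{ij}$, with independent standard normal $Z_{ij}$. Call the result $G'$. At each step the polynomial is affine in the replaced variable, with slope
$$\partial_{ij}=C_{ij}+\sum_k\big[\tilde f_{ijk}+(P_{jk}-a\rho)W_{ik}+(P_{ik}-a\rho)W_{jk}+W_{ik}W_{jk}\big],$$
where some of the $W$'s are already Gaussian. Given $(z_i,z_j)$, the brackets are independent and centered. Their second and third absolute moments are $O(\mathbb E_{ij}f^+_{ijk})$.

Each replacement preserves two conditional moments, and both third absolute moments are $O(\pi_{ij})$. By Taylor's formula and Rosenthal's inequality,
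$$\mathbb E\big|\mathbb E[\mathcal E(G)-\mathcal E(G')\mid z]\big|\lesssim\mathcal V^{-3/2}\sum_{i<j}\mathbb E\pi_{ij}\big(|C_{ij}|^3+m_{ij}^{3/2}+m_{ij}\big)\lesssim\frac{d\mathcal V+(1+\sqrt d)\tau}{\mathcal V^{3/2}}\to0 .$$

Now regard $G'$ as a polynomial in the $Z_{ij}$. Its Hessian is a sum of blocks $\mathsf H_i$, where $\mathsf H_i$ is indexed by the pairs containing node $i$. Each pair belongs to two blocks, so $\|\nabla^2G'\|_{\rm op}\le2\max_i\|\mathsf H_i\|_F$. Moreover,
$$\mathbb E[\|\mathsf H_i\|_F^2\mid z]=2\sum_{j<k}\pi_{ij}\pi_{ik}\big[(P_{jk}-a\rho)^2+\pi_{jk}\big]\le2I_i,$$
and $\mathbb E[\|\nabla G'\|^2\mid z]\le3(Y_1+Y_2)$.

By hypercontractivity and the second order Poincaré inequality, the conditional law of $G'$ is within $O((\sum_iI_i^2)^{1/4}/\sqrt{Y_1+Y_2})$ of $N(0,Y_1+Y_2)$ in total variation. Lemmas 2(b) and 4 show that this bound tends to zero in probability. They also show that $Y_1+Y_2=\operatorname{Var}G+o_P(\mathcal V)$. Bounded convergence completes the proof. ∎

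**Lemma 6.** *We have $\operatorname{Var}(\tau X)=\operatorname{Var}Q+o(\mathcal V)$. Moreover:*

*(a) If $K$ is fixed, then $\operatorname{Var}R=o(\mathcal V)$ and $\mathbb E\mathcal E(Q+R)-\mathbb E\mathcal E(\tau X)\to0$.*

*(b) If $K\to\infty$, then $\mathbb E\mathcal E(Q+R)-\exp(-\vartheta^2\operatorname{Var}(Q+R)/(2\mathcal V))\to0$.*

*Proof.* Write $Q+R=\sum_c\mathcal P(\xi_{1c},\dots,\xi_{Nc})$ with $\mathcal P$ multilinear. Replace the vectors $\xi_i\in\mathbb R^K$ one at a time by independent centered Gaussian vectors $\xi_i'$ with the same covariance. Call the result $Q'+R'$.

At step $i$, the replaced vector enters through $\sum_c\xi_{ic}\partial_{ic}$, where
$$\partial_{ic}=\sum_ju_{ij}\xi_{jc}+\sum_{j<k}r_{ijk}\xi_{jc}\xi_{kc}$$
and some vectors are already Gaussian. The $\partial_{ic}$ are identically distributed over $c$ and independent of the replaced vector. Before the replacement, the sum equals $\partial_{iz_i}-K^{-1}\sum_c\partial_{ic}$. After it, the sum is conditionally normal with variance at most $K^{-1}\sum_c\partial_{ic}^2$. In both cases its third absolute moment is $O(\mathbb E|\partial_{i1}|^3)$.

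All coordinates have absolute moments $O(1/K)$ of orders two, three and four. By Rosenthal's inequality, Lemma 1 and Lemma 2(c), the third absolute moments of the linear parts of the $\partial_{i1}$ sum to
$$O\big((\sqrt{\zeta\tau/K}+d)\operatorname{Var}Q\big)=o(\mathcal V^{3/2}).$$
The quadratic part of $\partial_{i1}$ has second moment $O(\nu_i^2\mu^2)$. In its fourth moment every index must occur at least twice. So there are two to four distinct indices, each contributing a factor $O(K^{-1}\sum_j\nu_j^2)=O(\mu)$. The fourth moment is thus $O(\nu_i^4(\mu^2+\mu^4))$. By Cauchy–Schwarz, the third absolute moments sum to
$$O(K\mu^3(1+\mu))=O((1+d)\tau)=o(\mathcal V^{3/2}).$$
Hence $\mathbb E\mathcal E(Q+R)-\mathbb E\mathcal E(Q'+R')\to0$.

The vectors $\sqrt K\xi_i'$ are standard Gaussian on a subspace of dimension $K-1$. The symmetric matrix with entries $u_{ij}/(2K)=3\tau n^{-2}w_iw_j\psi_{ij}$ has eigenvalues $\tau\kappa_1$, $\tau\kappa_2$ and otherwise zero. Therefore
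$$Q'+\frac12\sum_iu_{ii}\big(\|\xi_i'\|^2-\mathbb E\|\xi_i'\|^2\big)\overset{d}{=}\tau X .$$
The added sum is orthogonal to $Q'$ and has variance $O(\zeta\tau/K)=o(\mathcal V)$. This proves the first claim. For fixed $K$ we also have $\operatorname{Var}R'=\operatorname{Var}R\lesssim\zeta\tau=o(\mathcal V)$, which proves (a).

For (b), write $\xi'_{ic}=\xi''_{ic}-K^{-1}\sum_{c'}\xi''_{ic'}$ with i.i.d. $\xi''_{ic}\sim N(0,1/K)$. Let $F=\sum_c\mathcal P(\xi''_{1c},\dots,\xi''_{Nc})$. The subtracted averages are centered, mutually independent, and independent of $\xi'$. Multilinearity gives $\mathbb E[F\mid\xi']=Q'+R'$. By (7),
$$\mathbb E(F-Q'-R')^2=\sum_{i<j}\frac{u_{ij}^2}K+\sum_{i<j<k}\frac{r_{ijk}^2}{K^2}-\operatorname{Var}(Q+R)=O(\mathcal V/K).$$
Finally, $F$ is a sum of $K$ i.i.d. centered variables, whose kurtosis is bounded by hypercontractivity. Lyapunov's theorem gives (b). ∎

*Proof of Theorem 1.* (a) By (9) and Lemma 6,
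$$\tau^2\sigma^2=\operatorname{Var}G+\operatorname{Var}R+o(\mathcal V).\tag{10}$$
Conditioning on $z$ and using Lemmas 1 and 5 gives
$$\mathbb E\mathcal E(\Phi-\mathbb E\Phi)=\exp\big(-\vartheta^2\operatorname{Var}G/(2\mathcal V)\big)\,\mathbb E\mathcal E(Q+R)+o(1).$$
We compare $(\Phi-\mathbb E\Phi)/\sqrt{\mathcal V}$ with $\tau(\sigma Z+X)/\sqrt{\mathcal V}$. Every subsequence has a further subsequence of one of two kinds.

- $K$ is fixed, and $\tau\sigma/\sqrt{\mathcal V}$ and both $\tau\kappa_l/\sqrt{\mathcal V}$ converge. By Lemma 6(a) and (10), the two variables have the same limit. It is a linear combination of independent normal and centered chi-square variables with total variance one, so its distribution function is continuous.
- $K\to\infty$. The first variable tends to $N(0,1)$ by Lemma 6(b) and (9). So does the second, because its variance tends to one and $X$ is a sum of $K-1$ i.i.d. centered variables with bounded kurtosis.

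Since $\mathcal V\gtrsim\tau$, Lemma 3 gives $\tau(\hat\rho/\rho-1-b)=\Phi-\mathbb E\Phi+o_P(\sqrt{\mathcal V})$. Weak convergence to a continuous distribution function is uniform, and (a) follows.

(b) If $x\to0$, then $y\to0$ and $\zeta\to0$. Lemmas 1 and 2 give $\operatorname{Var}R=o(\tau)$ and $\operatorname{Var}G\sim\tau^2\sigma_0^2$. So (10) holds with $\sigma_0$ in place of $\sigma$, and the argument above applies unchanged.

(c) Given $z$, the events that individual triangles are absent are decreasing in the edges. By Harris's inequality, their intersection has probability at least the product of their probabilities. Since $1-u\ge\exp(-u/\varepsilon)$ on $[0,1-\varepsilon]$, we get $\mathbb P(t=0\mid z)\ge\exp(-\mathbb E[t\mid z]/\varepsilon)$. Now apply Jensen's inequality and $\mathbb Et\le\tau$. ∎

*Proof of Proposition 1.* Take $\theta_i\equiv1$ and $q=p$. Then $b=0$, $X=0$ and $a\rho=p$. In (8), $C_{ij}=2p^2$, $\tilde f=0$, and the middle sum vanishes. Hence
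$$\mathcal V=4\tbinom N2p^5(1-p)+\tbinom N3p^3(1-p)^3\sim\tau(1-p)^3,$$
and Theorem 1(a) applies. ∎

### Proof of Theorem 2

First let $\theta$ be deterministic, with $x\le1-\varepsilon$ and $\tau\to\infty$. Put
$$\Delta=p^2S_3^2/S_2=y\,dL,$$
and recall that $dL\to\infty$.

If $\Delta\to0$, then $y\to0$ and $yd\to0$. Lemmas 1, 2 and 6 give $\tau\sigma^2\to1$ and $\tau\operatorname{Var}X\to0$. By (2), $|b|\lesssim M_4/n\le\sqrt y/(dL)$, so $\tau b^2\lesssim yd\to0$. Theorem 1 yields
$$\sqrt\tau(\hat\rho/\rho-1)\rightsquigarrow N(0,1).\tag{11}$$

Suppose instead that $K$ and $p/q$ are as in part (b) and that $\Delta\ge c>0$. Then $\beta\asymp1$, $\tau\omega^2\asymp\Delta$, $\mathcal V\lesssim(1+\Delta)\tau$ and $\sqrt y=o(1+\Delta)$. By Lemma 2 and (10),
$$\tau\sigma^2\ge1+c_1\Delta-o(1+\Delta)\ge1+c_2$$
for large $N$, with constants $c_1,c_2>0$. Adding an independent variable to a centered normal variable cannot increase the probability of a symmetric interval. So Theorem 1 gives
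$$\limsup\mathbb P\big(\sqrt\tau\,|\hat\rho/\rho-1|\le1\big)\le\mathbb P\big(|Z|\le(1+c_2)^{-1/2}\big)<\mathbb P(|Z|\le1).\tag{12}$$

Now let $\theta$ be random. Statements (11) and (12) remain valid when their hypotheses hold in probability. To see this, pass to almost surely convergent subsequences, condition on $\theta$, and integrate.

Since $T\le p^3$, we have $Np\to\infty$. Under each hypothesis of the theorem, $\operatorname{Var}(S_2/N)\le\mathbb E\theta^4/N\to0$. Hence $S_2/N\to1$ and $\tau/(\binom N3T)\to1$ in probability.

(a) If $Np^2\mathbb E\theta^4\to0$, then $\mathbb P(p\theta_{\max}^2>1/2)\le4Np^2\mathbb E\theta^4\to0$. Also $(\mathbb E\theta^3)^2\le\mathbb E\theta^4$. So under either condition, $x$ is bounded away from one with probability tending to one, and $Np^2(\mathbb E\theta^3)^2\to0$. Markov's inequality for $S_3$ gives $\Delta\to0$ in probability, and (11) applies.

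(b) Sufficiency follows from (a). For necessity, suppose that $Np^2(\mathbb E\theta^3)^2\ge c>0$ along a subsequence. Using $\theta^3\le p^{-3/2}$,
$$\operatorname{Var}\Big(\frac{S_3}{N\mathbb E\theta^3}\Big)\le\frac1{Np^{3/2}\,\mathbb E\theta^3}\le(cNp)^{-1/2}\to0 .$$
Thus $\Delta\ge c/2$ with probability tending to one, and (12) rules out (1). ∎

### Proof of Theorem 3

The assumption says that $x/(1-\lambda)\to0$. Let $\Gamma=n^{-1}\sum_iw_i^2(w_i-1)^2\le w_*\gamma$. Since $\alpha-\lambda=\lambda^2(1-\lambda)L/\rho$,
$$\psi_{ij}=\lambda(w_i-1)(w_j-1)+\lambda^2(1-\lambda)(L/\rho)\,w_iw_j-\lambda^2 .$$
We have $\operatorname{Var}X=18(K-1)n^{-4}\sum w_i^2w_j^2\psi_{ij}^2$, with $i=j$ included. Using $M_4\le w_*M_3$ and $w_*^2/n^2=x/(Lnd)$, we obtain
$$\operatorname{Var}X\lesssim\frac{K-1}{n^2}\Big[\lambda^2\Gamma^2+\frac{\lambda^4(1-\lambda)^2L^2M_4^2}{\rho^2}+\lambda^4\Big]\le\frac{x}{nd}\Big[\gamma^2+\beta M_3^2+\frac\beta{1-\lambda}\Big]=o(\sigma_0^2).$$
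By (9), Lemma 6 and the proof of Theorem 1(b), it follows that $\mathcal V\sim\tau^2\sigma_0^2$.

Next, $b=3/n-3/N-3\Gamma/n$, and $\Gamma^2/n^2\le x\gamma^2/(nd)=o(\sigma_0^2)$. Lemma 3 gives $v/(2e^2)=1/n+O_P(\tau^{-2/3})$. Hence
$$\tilde\rho/\rho-1=(\hat\rho/\rho-1-b)+o_P(\sigma_0).$$
Since $\sigma_0\to0$, Theorem 1(b) yields $(\log\tilde\rho-\log\rho)/\sigma_0\rightsquigarrow N(0,1)$.

It remains to treat $\hat\sigma$. For the $\chi_{ijk}$ used with $J_0$ in Lemma 4, (6) gives
$$\sum_{i,j,k}\mathbb EA_{ij}(\chi_{ijk}-A_{ik}A_{jk})^2\lesssim y\tau=o(\tau).$$
Therefore $\mathbb EJ_0=\sum_{i<j}\mathbb EP_{ij}C_{ij}^2+3\mathbb Et+o(\tau)$. By Lemmas 2 and 4,
$$J_0=\tau^2\omega^2+3\tau+o_P(\mathcal V).$$

The quantity $J=t^2\hat\sigma^2+2t$ is obtained from $J_0$ by replacing $a\rho$ with $3t/v$ and $a\rho d$ with $3t/e$. By Lemma 3, both replacements have squared relative error $O_P((1+d)/\tau)$. We also have
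$$\sum_{i<j}A_{ij}v_{ij}^2\le2\sum_i\deg(i)(\deg(i)-1)^2,$$
and the right side has mean at most $2(nd^3M_3+nd^2)$. Since $a\rho M_3\le1$,
$$(a\rho)^2\,\mathbb E\sum_{i<j}A_{ij}(v_{ij}^2+d^2)\lesssim(1+d)\tau .$$
The triangle inequality in $\ell^2$ now gives $|\sqrt J-\sqrt{J_0}|=O_P(1+d)=o_P(\sqrt\tau)$. Consequently
$$t^2\hat\sigma^2=\tau^2\omega^2+\tau+o_P(\mathcal V).$$
As $t/\tau\to1$ in probability, so does $\hat\sigma^2/\sigma_0^2$. Slutsky's theorem completes the proof. ∎

## References

[1] B. B. Bhattacharya, A. Chatterjee and S. Janson. Fluctuations of subgraph counts in graphon based random graphs. *Combin. Probab. Comput.* 32, 2023.

[2] P. J. Bickel, A. Chen and E. Levina. The method of moments and degree distributions for network models. *Ann. Statist.* 39, 2011.

[3] A. Chatterjee, S. Dan and B. B. Bhattacharya. Higher-order graphon theory: fluctuations, degeneracies, and inference. arXiv:2404.13822.

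[4] Sayak Chatterjee, A. Chatterjee, A. Chakraborty and B. B. Bhattacharya. Asymptotic normality of subgraph counts in sparse inhomogeneous random graphs. arXiv:2512.12937.

[5] Sourav Chatterjee. Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Related Fields* 143, 2009.

[6] B. Efron and C. Stein. The jackknife estimate of variance. *Ann. Statist.* 9, 1981.

[7] C. Gao and J. Lafferty. Testing for global network structure using small subgraph statistics. arXiv:1710.00862.

[8] J. Hladký, C. Pelekis and M. Šileikis. A limit theorem for small cliques in inhomogeneous random graphs. arXiv:1903.10570.

[9] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[10] S. Janson and K. Nowicki. The asymptotic distributions of generalized U-statistics with applications to random graphs. *Probab. Theory Related Fields* 90, 1991.

[11] J. Jin, Z. T. Ke and S. Luo. Network global testing by counting graphlets. *ICML*, 2018.

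[12] J. Jin, Z. T. Ke and S. Luo. Optimal adaptivity of signed-polygon statistics for network testing. arXiv:1904.09532.

[13] B. Karrer and M. E. J. Newman. Stochastic blockmodels and community structure in networks. *Phys. Rev. E* 83, 2011.

[14] T. Li, X. Yu and B.-Y. Jing. Measuring the clustering strength of a network via the normalized clustering coefficient. arXiv:1908.00523.

[15] E. Mossel, R. O'Donnell and K. Oleszkiewicz. Noise stability of functions with low influences: invariance and optimality. *Ann. of Math.* 171, 2010.

[16] A. Ruciński. When are small subgraphs of a random graph normally distributed? *Probab. Theory Related Fields* 78, 1988.

[17] S. Zhang, Q. Feng and Z. Hu. Asymptotic normality for triangle counting in the sparse β-model. arXiv:2603.01395.
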